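# Evolution Strategies for Multimodal Optimization: A Population Threshold for Rastrigin-Type Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolution strategies are widely used on derivative-free problems with many local minima, where their success depends on the population size. For the Rastrigin function in $d$ dimensions, a heuristic model of Schönenberger and Beyer predicts that the population should have order $\sqrt d\log d$. We prove that this is the threshold for optimization in nearly linear time. With a population of this order, the standard self-adaptive evolution strategy and the spherical cross-entropy method both reach global accuracy $\epsilon$ in $O(d\log d\,\log(d/\epsilon))$ evaluations. This guarantee covers a class of arbitrarily rotated functions with exponentially many local minima. Conversely, if the population is smaller by a sufficiently large constant factor, then no step-size rule brings the Rastrigin function below $d^{0.9}$ within $d^{1+\gamma}$ evaluations, for a constant $\gamma>0$.

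## 1 Introduction

An evolution strategy samples a population of points from a Gaussian distribution, keeps the best ones, and uses them to update the center and scale of the distribution [3]. Methods of this kind, including the cross-entropy method [19], are standard tools for policy search, planning and hyperparameter tuning. Much of their appeal comes from their behavior on rugged objectives, where they often find a global minimum while local methods stop at one of many poor solutions.

The standard example is the Rastrigin function
$$
f(x)=\sum_{i=1}^d \big\{x_i^2+10(1-\cos 2\pi x_i)\big\}, \tag{1}
$$
usually composed with an unknown rotation. It has exponentially many local minima. Hansen and Kern [10] observed that evolution strategies solve such problems reliably once the population is large enough. Schönenberger and Beyer [20] later modeled the oscillating part of (1) as noise and predicted that the required population has order $\sqrt d\log d$. Their derivation relies on this noise model and on distributional approximations, and is supported by simulations. It leaves a basic question without a rigorous answer: *Does an adaptive evolution strategy find the global minimum of such a function in polynomial time, and how large a population does it need?*

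**Related work:** Rigorous rates for evolution strategies mostly concern unimodal objectives. Akimoto et al. [1] prove linear convergence of the $(1+1)$ strategy on a class containing smooth, strongly convex functions. Kimura and Akimoto [12] study information-geometric optimization on convex quadratics. Beyond the unimodal case, Glasmachers [9] proves convergence to critical points, and Gissler [8] proves linear convergence to local minima. These results do not determine which basin is reached from a distant starting point. For the Rastrigin function, Omeradzic and Beyer [17] derive approximations to the progress made in one generation.

Global guarantees are available for related methods. Fornasier et al. [7] treat consensus-based schemes on a broad non-convex class, whose hardest members are subject to the curse of dimensionality. Hazan et al. [11] analyze graduated optimization, which minimizes a prescribed sequence of smoothed objectives using gradients or function values. Our funnel condition is a coordinatewise analogue of their notion of a nice function. Smoothing also underlies the work of Yi et al. [24] on sampling-based methods. The algorithms we study see only which samples are best, and must choose the amount of smoothing themselves.

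The scale $\sqrt d\log d$ also arises for estimation-of-distribution algorithms on the hypercube, where it separates two regimes of genetic drift [22]. The balance between coordinatewise signal and sampling noise in our upper bound is of the same kind. To keep the iterates in the region where our estimates hold, we use the stopping-time scheme of Malik et al. [15], which pairs a contraction bound before exit with a supermartingale bound on the exit probability.

**Our contributions.** We determine the order of the population needed to optimize the Rastrigin function in nearly linear time.

**Main Theorem (informal).** *With population $C\sqrt d\log d$, the self-adaptive evolution strategy and the spherical cross-entropy method globally minimize every rotation of the Rastrigin function in $O(d\log d\,\log(d/\epsilon))$ evaluations. With population at most $c\sqrt d\log d$, every step-size rule needs more than $d^{1+\gamma}$ evaluations.*

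To our knowledge, the first statement is the first polynomial-time global guarantee for these adaptive algorithms on the Rastrigin function. It holds with their usual learning rates, without restarts or an annealing schedule. The second statement applies even to step-size rules that know the objective. Its proof rests on a coupling which shows that, from any state, selection acts as a gradient step plus exactly Gaussian noise, up to an error that affects few coordinates.

## 2 Background and problem set-up

We first define the function class and then describe the law of the selected samples.

### 2.1 Multimodal objectives

We consider functions
$$
f(x)=\sum_{i=1}^d F_i\big([U(x-x^*)]_i\big), \tag{2}
$$
where the orthogonal matrix $U$, the minimizer $x^*$ and the components $F_i$ are unknown. Write $F_{i,\sigma}(x)=\mathbb E F_i(x+\sigma z)$ with $z\sim N(0,1)$, and define $f_\sigma$ in the same way with $z\sim N(0,I_d)$.

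**Definition 1 (Regularity).** The function $f$ is *$L$-regular* if every $F_i$ is twice continuously differentiable, $F_i\ge F_i(0)=0$, and $|F_i''|\le L$, and if the zero set $Z_i$ of $F_i'$ has at most $L$ points and satisfies
$$
|F_i'(x)|\ge \operatorname{dist}(x,Z_i)/L\qquad\text{for all }x.
$$

This condition allows many local minima in each coordinate, provided that the critical points are nondegenerate.

**Definition 2 (Funnel condition).** Let $a>0$ and $\kappa,\eta\in(0,1]$. The function $f$ is an *$(a,\kappa,\eta)$-funnel* if for every $\sigma>0$ there is a number $\Lambda(\sigma)$ such that, for all $i$,
$$
a\le F_{i,\sigma}''(x)\le\Lambda(\sigma)\qquad\text{when } |x|\le\kappa\sigma, \tag{3a}
$$
$$
F_{i,\sigma}'(x)/x\ge \tfrac\eta2\Lambda(\sigma)+a\qquad\text{when } \kappa\sigma/2\le|x|\le\kappa\sigma. \tag{3b}
$$

The parameter $\eta$ will be the learning rate of the step size. For small $\eta$, condition (3b) only asks that smoothing not move the minimizer too far. Indeed, suppose that $f$ is $L$-regular, that $F_{i,\sigma}''\ge a_0$ on $[-\kappa\sigma,\kappa\sigma]$, and that $|F_{i,\sigma}'(0)|\le a_0\kappa\sigma/4$. Then (3) holds with $\Lambda=L$, $a=a_0/4$ and any $\eta\le a_0/(2L)$. In particular, the components may be asymmetric and different from one another.

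Functions of Rastrigin type allow $\eta=1$.

**Lemma 1 (Cosine landscapes).** *Let every $F_i$ equal $x^2+\sum_{k=1}^K A_k(1-\cos\omega_kx)$, with $A_k\ge0$ and $\omega_k>0$. Then $f$ is a $(1/2,\kappa,1)$-funnel whenever $\kappa\le1$ and*
$$
e^{-\pi^2/(8\kappa^2)}\sum_kA_k\omega_k^2\le1/3.
$$
*If all critical points are nondegenerate, then $f$ is $L$-regular with $L$ independent of $d$. Both conclusions apply to (1), with $\kappa=0.4$.*

We also need some properties of the distribution of a sampled function value. Below, $c$ and $C$ denote positive constants that depend only on $(L,a,\kappa,\eta)$ and on the selection parameter $b$ defined next. The same convention applies to $O(\cdot)$, and $d$ is always assumed larger than such a constant.

**Lemma 2 (Density of sampled values).** *Let $f$ be $L$-regular, let $m\in\mathbb R^d$ and $s>0$, and let $J$ contain at least $d-1$ indices. For $z\sim N(0,I_d)$, the variable $S_J=s^{-2}\sum_{i\in J}F_i(m_i+sz_i)$ has a continuous density $p_J$ with the following properties.*

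*(a) $\|p_J\|_\infty\le C/\sqrt d$.*

*(b) If $\|m\|_\infty\le2s$, then $|p_J(y)-p_J(y')|\le C|y-y'|/d+Ce^{-cd}$.*

*(c) If $\|m\|_\infty\le2s$, then for each fixed $K$ and all sufficiently large $d$, we have $p_J(y)\ge c_K/\sqrt d$ whenever $|y-\mathbb ES_J|\le K\sqrt d$.*

Both lemmas are proved in the appendix.

### 2.2 Truncation selection

Fix a population size $\lambda$ and a number of parents $\mu$ with
$$
2\mu\le\lambda\le b\mu
$$
for a constant $b$. Fix also $\tau\in[0,(2d)^{-1/2}]$. Given a center $m$ and a step size $\sigma$, an *offspring* is the point
$$
X=m+\sigma\xi,\qquad \xi=e^{\tau n}z,\qquad (n,z)\sim N(0,I_{1+d}). \tag{4}
$$
Let $\Phi$ and $p$ be the distribution function and density of $Y=f(X)$.

Among $\lambda$ independent offspring, the $\mu$ with the smallest values form the *elite*. Let $y$ be the $(\mu+1)$-st smallest value, and put $q=\Phi(y)$. We use two standard facts about order statistics [6]:

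- The variable $q$ has the $\mathrm{Beta}(\mu+1,\lambda-\mu)$ law. In particular, $\mathbb E[1/q]=\lambda/\mu$, and $q$ has sub-Gaussian deviations of order $\lambda^{-1/2}$ from its mean $\bar q=(\mu+1)/(\lambda+1)$.
- Given $y$, the elite pairs $(n,z)$, listed in random order, are independent draws from the Gaussian law conditioned on $Y<y$.

We write $\mathbb E_y$ for expectation over the elite given $y$, and use a bar for an average over the elite, as in $\bar\xi$.

## 3 Main results

We state the algorithm, give a guarantee for all regular funnels, and then show that its population requirement has the correct order for the Rastrigin function.

### 3.1 The evolution strategy

> **Algorithm 1: the $(\mu/\mu,\lambda)$ evolution strategy**
>
> Given $m_0$ and $\sigma_0>0$, repeat for $t=0,1,\dots$:
>
> 1. Draw $\lambda$ offspring from (4) with $(m,\sigma)=(m_t,\sigma_t)$.
> 2. Identify the elite and set $m_{t+1}=m_t+\sigma_t\bar\xi$.
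> 3. Choose $\sigma_{t+1}$ by a step-size rule.

We consider two classical rules. *Self-adaptation* [3] averages the step sizes of the elite:
$$
\tau=\sqrt{\eta/(2d)},\qquad \sigma_{t+1}=\sigma_t\,\overline{e^{\tau n}}. \tag{SA}
$$
The spherical *cross-entropy method* [19] fits the variance of the elite:
$$
\tau=0,\qquad \sigma_{t+1}^2=(1-\eta)\sigma_t^2+\frac\eta d\,\overline{\|X-m_{t+1}\|_2^2}. \tag{CE}
$$
The choice $\eta=1$ gives the customary parameter $\tau=1/\sqrt{2d}$ in (SA), and the unsmoothed method in (CE). Since only ranks are used, a strictly increasing transformation of $f$ leaves the iterates unchanged.

### 3.2 Convergence guarantee

**Theorem 1.** *Let $f$ be an $L$-regular $(a,\kappa,\eta)$-funnel, and run Algorithm 1 with rule (SA) or (CE). There are constants $C_0,C_1,d_0$ such that the following holds. Suppose that $d\ge d_0$ and*
$$
\lambda\ge C_0\sqrt d\log d,\qquad \|U(m_0-x^*)\|_\infty\le\kappa\sigma_0/2.
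$$
*Then for every $\epsilon\in[\sigma_0^2e^{-d},\sigma_0^2]$, after*
$$
T=\big\lceil C_1\sqrt d\,\log(d\sigma_0^2/\epsilon)\big\rceil
$$
*generations we have $f(m_T)\le\epsilon$ with probability at least $1-1/d$.*

The initial center may lie arbitrarily far from the optimal basin. It suffices to take $\sigma_0\ge2\|m_0-x^*\|_2/\kappa$, and an overestimate enters $T$ only logarithmically.

### 3.3 Lower bound for small populations

In the next result, a step-size rule is any measurable way of choosing $\sigma_t>0$ from the past, the function $f$, and independent randomness. This includes self-adaptation, cumulative step-size adaptation and all annealing schedules.

**Theorem 2.** *Let $f$ be any rotated and translated Rastrigin function. There are constants $c_0,\gamma,d_0>0$, depending only on $b$, such that the following holds. Suppose that $d\ge d_0$, that*
$$
\lambda\le c_0\sqrt d\log d,
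$$
*and that at least half of the coordinates of $U(m_0-x^*)$ have magnitude at least one. Then for every $\tau\in[0,(2d)^{-1/2}]$ and every step-size rule, with probability at least $1-d^{-1/4}$, all centers and offspring in the first $\lceil d^{1+\gamma}/\lambda\rceil$ generations have function value at least $d^{0.9}$.*

Our value of $\gamma$ is very small, and we have not optimized it. The theorem rules out nearly linear running time, but it does not assert that every rule fails forever.

### 3.4 Consequences for the Rastrigin function

Lemma 1 and the two theorems give the following threshold.

**Corollary 1.** *Let $f$ be a rotated and translated Rastrigin function, and suppose that every coordinate of $U(m_0-x^*)$ has magnitude in $[1,5]$. Take $\sigma_0=25$ and $\epsilon\in[625e^{-d},1]$. Each outcome below holds with probability tending to one as $d\to\infty$.*

| Population | Step-size rule | Evaluations | Outcome |
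|---|---|---|---|
| $\lceil C_0\sqrt d\log d\rceil$ | (SA) or (CE), $\eta=1$ | $O(d\log d\,\log(d/\epsilon))$ | $f(m_T)\le\epsilon$ |
| at most $c_0\sqrt d\log d$ | any | $d^{1+\gamma}$ | all values are at least $d^{0.9}$ |

**Dependence on $\epsilon$:** Selecting the elite reveals at most $\lambda$ bits. Counting arguments therefore force order $d\log(1/\epsilon)$ evaluations even for a spherical quadratic with unknown center [23]. The first row is within logarithmic factors in $d$ of this rate.

**Dependence on dimension:** The proofs make the following picture precise. In one generation, selection moves each coordinate of $m/\sigma$ by order $d^{-1/2}$, while sampling adds variance of order $1/\lambda$. A coordinate therefore makes an excursion of constant size with probability $\exp\{-\Theta(\lambda/\sqrt d)\}$. Preventing excursions in all $d$ coordinates requires $\lambda/\sqrt d$ to have order $\log d$.

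## 4 Proofs of main results

The sampling law is invariant under rotations, so we take $U=I$ and $x^*=0$ throughout. Unsubscripted vector norms are Euclidean.

### 4.1 Proof of Theorem 1

Put $u=m/\sigma$ and $\nu=1/\mu+1/d$. Primes on $m,\sigma,u$ denote their values after one generation. The main estimate is the following.

**Lemma 3.** *Let $f$ be a regular funnel, and use rule (SA) or (CE). Suppose that $\|u\|_\infty\le\kappa$ and $\mu\ge\sqrt d$. There is an event $\mathcal G$ of probability at least $1-d^{-10}$ on which $\|u'-u\|_\infty\le Cd^{-1/5}$, and such that*
$$
\mathbb E[(u_i'-u_i)^2 1_{\mathcal G}]\le C\nu, \tag{5a}
$$
$$
\operatorname{sign}(u_i)\,\mathbb E[(u_i'-u_i)1_{\mathcal G}]\le -c/\sqrt d+C\nu\qquad\text{if }|u_i|\ge\kappa/2, \tag{5b}
$$
$$
\mathbb E[(\sigma')^2 1_{\mathcal G}]\le(1-c/\sqrt d+C\nu)\,\sigma^2. \tag{5c}
$$

We prove the lemma in Section 4.1.1. Let $\mathcal G_t$ be its event for generation $t$. Let $\vartheta$ be the first time $t\ge1$ at which $\|u_t\|_\infty>\kappa$ or $\mathcal G_{t-1}$ has failed.

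**Proposition 1.** *Under the conditions of Theorem 1,*
$$
\mathbb E[\sigma_T^21_{\vartheta>T}]\le\sigma_0^2e^{-cT/\sqrt d}
\qquad\text{and}\qquad
\mathbb P(\vartheta\le T)\le\frac1{2d}.
$$

On the event $\vartheta>T$, regularity gives $f(m_T)\le L\|m_T\|^2/2\le Ld\sigma_T^2$. The proposition and Markov's inequality thus yield
$$
\mathbb P(f(m_T)>\epsilon)\le\frac1{2d}+L\Big(\frac{d\sigma_0^2}{\epsilon}\Big)^{1-cC_1}\le\frac1d
$$
once $cC_1\ge3$. This proves the theorem, so it remains to prove the proposition.

Since $\nu\le b/(C_0\sqrt d\log d)+1/d$, the terms $C\nu$ in (5b) and (5c) can be absorbed by reducing $c$. Inequality (5c) then gives
$$
\mathbb E[\sigma_{t+1}^21_{\vartheta>t+1}]\le(1-c/\sqrt d)\,\mathbb E[\sigma_t^21_{\vartheta>t}],
$$
which proves the first claim.

For the second claim, set $\theta=16\kappa^{-1}\log d$. On $\mathcal G$ we have $\theta|u_i'-u_i|\le1$. Hence, if $\|u\|_\infty\le\kappa$ and $u_i\ge\kappa/2$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
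$$
\mathbb E\big[e^{\theta(u_i'-u_i)}1_{\mathcal G}\big]\le1-c\theta/\sqrt d+C\theta^2\nu\le1, \tag{6}
$$
provided that $C_0$ is large enough.

Fix a coordinate $i$ and a time $s$, and condition on a history with $\vartheta>s$ and $u_{s,i}\in(\kappa/2,3\kappa/4]$. Consider the process
$$
e^{\theta(u_{t,i}-u_{s,i})}\prod_{r=s}^{t-1}1_{\mathcal G_r},\qquad t\ge s,
$$
stopped when $t=\vartheta$ or $u_{t,i}\le\kappa/2$. By (6), it is a nonnegative supermartingale starting at one. It therefore reaches $e^{\theta\kappa/4}=d^4$ with probability at most $d^{-4}$. The same argument applies to $-u_i$.

Now suppose that $\vartheta\le T$ and no event $\mathcal G_t$ with $t<\vartheta$ has failed. Some coordinate has then crossed from magnitude at most $\kappa/2$ to magnitude above $\kappa$, in steps smaller than $\kappa/4$. Its final excursion is one of the events just bounded. Since $T=O(d^{3/2})$,
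$$
\mathbb P(\vartheta\le T)\le Td^{-10}+2dT\,d^{-4}\le\frac1{2d}.\qquad\square
$$

#### 4.1.1 Proof of Lemma 3

The event $\mathcal Q=\{1/(2b)\le q\le3/4\}$ fails with probability at most $2e^{-c\lambda}$. Fix a threshold $y$ for which $\mathcal Q$ holds, and define
$$
h=\frac{\sigma^2p(y)}q,\qquad H=\frac1d\sum_{i=1}^dF_{i,\sigma}''(m_i)\in[a,\Lambda(\sigma)].
$$

**Moments of an elite sample.** We first show that
$$
\mathbb E_y\xi_i=-\frac h\sigma F_{i,\sigma}'(m_i)+O(1/d),\qquad
\mathbb E_y\Big[\frac{\|z\|^2}d-1\Big]=-hH+O(1/d). \tag{7}
$$
Consider an unselected offspring and condition on $n$. Put $s=\sigma e^{\tau n}$, and let $p_s$ be the conditional density of $Y$. Lemma 2(a) gives $s^2p_s\le C/\sqrt d$. The event $|\tau n|>1/2$ contributes only $O(e^{-cd})$ to the expectations below, so assume $|\tau n|\le1/2$. Then $\|m\|_\infty\le2s$.

Let $J$ omit only the index $i$. Put $\hat y=y/s^2$ and $G_i=F_i(m_i+sz_i)/s^2$, so that $0\le G_i\le L(2+|z_i|)^2/2$. By Lemma 2(b),
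$$
\mathbb P(Y<y\mid n,z_i)=\mathbb P(S_J<\hat y)-G_i\,p_J(\hat y)+O\big((1+G_i^2)/d\big),
$$
$$
s^2p_s(y)=\mathbb E\,p_J(\hat y-G_i)=p_J(\hat y)+O(1/d).
$$
Multiply the first equation by $z_i$ or by $z_i^2-1$, and apply Gaussian integration by parts. This gives
$$
\mathbb E[z_i1_{Y<y}\mid n]=-s\,p_s(y)F_{i,s}'(m_i)+O(1/d),
$$
$$
\mathbb E[(z_i^2-1)1_{Y<y}\mid n]=-s^2p_s(y)F_{i,s}''(m_i)+O(1/d).
$$
We have $|F_{i,\sigma}'(m_i)|\le2L\sigma$ and $|F_{i,s}'-F_{i,\sigma}'|\le L|s-\sigma|$. Comparing the two smoothing distributions in total variation also gives $|F_{i,s}''-F_{i,\sigma}''|\le C|\tau n|$. Since $\xi_i=(s/\sigma)z_i$ and $\tau\le d^{-1/2}$, it follows that
$$
\mathbb E[\xi_i1_{Y<y}\mid n]=-\sigma p_s(y)F_{i,\sigma}'(m_i)+O\big((1+|n|)/d\big),
$$
$$
\mathbb E[(z_i^2-1)1_{Y<y}\mid n]=-\sigma^2p_s(y)F_{i,\sigma}''(m_i)+O\big((1+|n|)/d\big).
$$
Averaging over $n$ and dividing by $q$ proves (7).

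**Size of $h$.** Lemma 2(a) gives $h\le C/\sqrt d$. For the reverse bound, note that
$$
\operatorname{var}(Y\mid n)\le Cd(\sigma+s)^4,\qquad |f_s(m)-f_\sigma(m)|\le Ld|s^2-\sigma^2|/2.
$$
Thus $\mathbb E(Y-f_\sigma(m))^2\le C\sigma^4d$. On $\mathcal Q$, Chebyshev's inequality forces $|y-f_\sigma(m)|\le C\sigma^2\sqrt d$. For $|n|\le1$, we therefore have $|y-f_s(m)|\le Cs^2\sqrt d$, and Lemma 2(c) yields $\sigma^2p_s(y)\ge c/\sqrt d$. Consequently,
$$
c/\sqrt d\le h\le C/\sqrt d. \tag{8}
$$

**The step-size update.** Define
$$
D=\overline{e^{\tau n}}-1\quad\text{for (SA)},\qquad
D=\frac\eta2\Big(\frac{\overline{\|z\|^2}-\|\bar z\|^2}d-1\Big)\quad\text{for (CE)}.
$$
In both cases, $\sigma'/\sigma=1+D+O(D^2)$ when $|D|\le1/4$.

Given $y$, the elite samples are independent and have density at most $2b$ relative to the Gaussian law. The Marcinkiewicz–Zygmund inequality, together with (7) and (8), gives the first bound below for each fixed $k\ge2$. The triangle inequality then gives the second:
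$$
(\mathbb E_y|\bar\xi_i|^k)^{1/k}\le C_k\sqrt\nu=O(d^{-1/4}),\qquad
(\mathbb E_y|D|^k)^{1/k}\le C_kd^{-1/2}. \tag{9}
$$
Both rules also satisfy
$$
\mathbb E_yD=-\tfrac\eta2hH+O(\nu). \tag{10}
$$
For (CE), this follows from (7) and (9). For (SA), differentiating the Gaussian density with respect to its scale gives
$$
\partial_n\mathbb P(Y<y\mid n)=\tau\,\mathbb E[(\|z\|^2-d)1_{Y<y}\mid n].
$$
Integration by parts in $n$ now yields $\mathbb E_y[\tau n]=\tau^2\mathbb E_y[\|z\|^2-d]$. Since $\mathbb E_yD=\mathbb E_y[\tau n]+O(1/d)$ and $\tau^2d=\eta/2$, equation (10) follows from (7).

**Conclusion.** Let $\mathcal G$ be the event that $\mathcal Q$ holds and that $\|\bar\xi\|_\infty$ and $|D|$ are at most $d^{-1/5}$. Taking $k=240$ in (9) shows that $\mathbb P(\mathcal G^c)\le d^{-10}$. On $\mathcal G$,
$$
u_i'-u_i=\frac\sigma{\sigma'}(u_i+\bar\xi_i)-u_i=\bar\xi_i-u_iD+O(\bar\xi_i^2+D^2).
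$$
This proves the uniform increment bound and (5a).

By Cauchy–Schwarz, replacing $1_{\mathcal G}$ with $1_{\mathcal Q}$ changes the expectations of $\bar\xi_i$ and $D$ by $O(d^{-5})$. Writing $h_0=\mathbb E[h1_{\mathcal Q}]\ge c/\sqrt d$, we obtain
$$
\mathbb E[(u_i'-u_i)1_{\mathcal G}]=-h_0\Big(\frac{F_{i,\sigma}'(m_i)}\sigma-\frac\eta2Hu_i\Big)+O(\nu).
$$
For $|u_i|\ge\kappa/2$, condition (3b) shows that the bracket has the sign of $u_i$ and magnitude at least $a\kappa/2$. This proves (5b). Finally, (10) gives $\mathbb E[(\sigma'/\sigma)^21_{\mathcal G}]\le1-\eta h_0a+O(\nu)$, which proves (5c). $\square$

### 4.2 Proof of Theorem 2

An arbitrary step-size rule need not keep $m/\sigma$ bounded. We therefore need a description of one generation that holds in every state.

**Lemma 4.** *Let $f$ be $L$-regular and let $\lambda\le\sqrt d\log d$. Fix any $(m,\sigma)$ and put $v=\sigma^2/\mu$. On an enlarged probability space,*
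$$
m'-m=-h\nabla f_\sigma(m)+\sqrt v\,(g+\beta+\zeta), \tag{11}
$$
*where $g\sim N(0,I_d)$, the quantities $h$ and $\beta$ are determined by $(m,\sigma)$, and*
$$
0\le h\le \frac C{\sqrt d},\qquad h\|\nabla f_\sigma(m)\|\le C\sigma,\qquad \|\beta\|\le\frac{C\lambda}{\sqrt d},
$$
$$
\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^4\le d^{0.51}.
$$

We prove the lemma in Section 4.2.1. It lets us compare two clocks: the sum of the variances $v_t$, and the sum of the gradient step lengths $h_t$. If the first clock runs quickly relative to the second, noise throws many coordinates out of the central basin. Otherwise, the coordinates already outside remain trapped.

Set
$$
\delta=10^{-3},\quad \gamma=\frac{\delta^2}{4000},\quad \Delta=\frac{200}{\log d},\quad V_{\max}=d^{2\gamma},\quad T=\Big\lceil\frac{d^{1+\gamma}}\lambda\Big\rceil.
$$
Call a center *dispersed* if at least $d^{0.95}$ of its coordinates have magnitude at least one. By assumption, $m_0$ is dispersed. We take $c_0\le1$ and use the formula
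$$
F_\sigma'(x)=2x+20\pi e^{-2\pi^2\sigma^2}\sin2\pi x. \tag{12}
$$
An event is called *overwhelming* if it fails with probability at most $\exp(-d^c)$.

**Large steps.** With overwhelming probability, for every $t<T$,
$$
v_t>\Delta\quad\Longrightarrow\quad m_{t+1}\text{ is dispersed}. \tag{13}
$$
To see this, condition on the past and on the scalars $n$ in generation $t$. With overwhelming probability, they all satisfy $e^{2\tau n}\ge1/2$. The average of any fixed set of $\mu$ offspring then has independent Gaussian coordinates of variance at least $\Delta/2$. Whatever its mean, each coordinate has magnitude at least one with probability at least $d^{-0.01}$. By Chernoff's inequality, this average fails to be dispersed with probability at most $\exp(-d^{0.99}/8)$. A union bound over at most $2^\lambda$ sets and $T$ generations proves (13).

**Brownian representation.** Fix a deterministic time $t_0\le T$, and put $V_t=\sum_{r=t_0}^{t-1}v_r$. Let $t_*$ be the first $t\ge t_0$ for which $t=T$ or $V_{t+1}>V_{\max}$. This is a stopping time because $v_t$ is chosen before generation $t$ is sampled.

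Each $g_t$ is standard Gaussian conditionally on the past. Interpolate the increments $\sqrt{v_t}g_t$ by independent Brownian bridges, and continue independently after time $T$. By Lévy's characterization, this produces a $d$-dimensional Brownian motion $B$, independent of the history at $t_0$, such that
$$
m_t=m_{t_0}-\sum_{r=t_0}^{t-1}h_r\nabla f_{\sigma_r}(m_r)+B(V_t)+E_t,
\qquad E_t=\sum_{r=t_0}^{t-1}\sqrt{v_r}(\beta_r+\zeta_r). \tag{14}
$$

**Control of the errors.** Call coordinate $i$ *accurate* if $|E_{t,i}|\le\delta$ for all $t_0\le t\le t_*$. In this paragraph, sums run over $t_0\le r<t_*$. By Cauchy–Schwarz,
$$
\sum_r\sqrt{v_r}\|\beta_r\|\le C\sqrt{TV_{\max}}\,\lambda/\sqrt d\le d^{0.3}.
$$
Thus $\sum_r\sqrt{v_r}|\beta_{r,i}|$ exceeds $\delta/2$ for at most $Cd^{0.6}$ coordinates.

Next, stop each coordinate of the martingale $\sum_r\sqrt{v_r}\zeta_r$ when its magnitude first exceeds $\delta/2$, and call the resulting terminal vector $M$. Stopping coordinates preserves the martingale property and cannot increase the norms of the increments. Burkholder's inequality [5] bounds the fourth moment of a Hilbert-space martingale by a universal constant times the second moment of its quadratic variation. Hence
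$$
\mathbb E\|M\|^4\le C\,\mathbb E\Big(\sum_rv_r\|\zeta_r\|^2\Big)^2
\le CV_{\max}\,\mathbb E\sum_rv_r\|\zeta_r\|^4\le Cd^{4\gamma+0.51}.
$$
Each stopped coordinate contributes at least $\delta^2/4$ to $\|M\|^2$. By Markov's inequality, except with probability $Cd^{4\gamma-1.29}$,
$$
\text{all but at most }2d^{0.9}\text{ coordinates are accurate}. \tag{15}
$$

Define the total drift of coordinate $i$ by $\mathcal A_i=\sum_rh_r|F_{\sigma_r}'(m_{r,i})|$. Lemma 4 gives $\|\mathcal A\|\le C\sum_r\sigma_r\le C\sqrt{T\mu V_{\max}}$. Therefore,
$$
\mathcal A_i\le Cd^{3\gamma/2}\quad\text{for at least }3d/4\text{ coordinates}. \tag{16}
$$

**Three properties of the Brownian paths.** Consider the cells $[k\Delta,(k+1)\Delta]$ that meet $[0,V_{\max}]$. We use the following terms.

- Coordinate $i$ is *calm* if $B_i$ has oscillation at most $\delta$ on every cell.
- It is *active* if $|B_i(j+1)-B_i(j)|\ge3$ for at least $V_{\max}/1000$ integers $j\in[0,V_{\max}-2]$.
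- It *jumps at $k$* if $B_i$ has oscillation at most $\delta$ on cells $k$ and $k+2$, while on cell $k+1$ it increases by at least $3$ and stays within $4$ of its starting value.

The oscillation on a cell exceeds $\delta$ with probability at most $2e^{-\delta^2/(8\Delta)}=2d^{-\delta^2/1600}$. Since $2\gamma<\delta^2/1600$, a coordinate is calm with probability $1-o(1)$. It is also active with probability $1-o(1)$, because $\mathbb P(|N(0,1)|\ge3)>0.002$. By the reflection principle, it jumps at a given $k$ with probability $d^{-9/400+o(1)}$.

The coordinates of $B$ are independent, so the following statements hold together with overwhelming probability.

- **(B1)** If $m_{t_0}$ is dispersed, at least half of the coordinates with $|m_{t_0,i}|\ge1$ are calm.
- **(B2)** At least half of all coordinates are both calm and active.
- **(B3)** For every three consecutive cells $k,k+1,k+2$, at least $d^{0.97}$ coordinates jump at $k$.

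Take a union bound over $t_0\le T$. With probability at least $1-Cd^{5\gamma-0.29}$, statements (13), (15) and (B1)–(B3) hold for every starting time. We work on this event.

Fix $t_1\le T$, and let $t_0\le t_1$ be the last time at which the center is dispersed. By (13), we have $v_r\le\Delta$ for $t_0\le r<t_1$. Put $t_2=\min(t_1,t_*)$. For $t_0\le s<t\le t_2$, write $\ell=(V_t-V_s)/\Delta$. Every calm and accurate coordinate satisfies
$$
|B_i(V_t)-B_i(V_s)|+|E_{t,i}-E_{s,i}|\le(\ell+4)\delta. \tag{17}
$$

**Step 1: The gradient clock keeps pace with the variance clock.** We claim that
$$
\ell\ge4\quad\Longrightarrow\quad\sum_{r=s}^{t-1}h_r\ge\frac1{200}. \tag{18}
$$
Suppose otherwise. The interval $[V_s,V_t]$ contains three consecutive cells $k,k+1,k+2$. Let $s'$ and $t'$ be the first times at which $V$ exceeds $k\Delta$ and $(k+2)\Delta$, respectively. Then $s<s'<t'\le t$, and $V_{s'}$ and $V_{t'}$ lie in the first and third cells.

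The center $m_{s'}$ is not dispersed. By (B3) and (15), at least $d^{0.95}$ coordinates are accurate, jump at $k$, and satisfy $|m_{s',i}|<1$. Consider one of them. Between $s'$ and $t'$, its accumulated noise and error never exceed $4+4\delta$ in magnitude. Since $|F_\sigma'|\le75$ on $[-6,6]$, induction in (14) shows that it stays in $[-6,6]$ and accumulates drift at most $75/200$. Hence
$$
m_{t',i}\ge-1+3-4\delta-75/200>1.
$$
This makes $m_{t'}$ dispersed, contradicting the choice of $t_0$.

Split a general time interval into consecutive pieces of variance between $4\Delta$ and $5\Delta$, followed by one shorter piece. Claim (18) then gives
$$
\sum_{r=s}^{t-1}h_r\ge\frac\ell{1000}-\frac1{200}. \tag{19}
$$

**Step 2: Calm coordinates remain trapped.** Let $i$ be calm and accurate, with $m_{t_0,i}\ge1$. We show that $m_{t,i}\ge0.6$ up to time $t_2$. The case $m_{t_0,i}\le-1$ is symmetric.

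Suppose that $t\le t_2$ is the first time at which $m_{t,i}<0.6$. Let $s-1$ be the last earlier time at which the coordinate exceeds $0.9$. Equations (12) and (17), together with $h_r\le C/\sqrt d$, imply $m_{s,i}\ge0.85$. For $s\le r<t$, the coordinate lies in $[0.6,0.9]$, where
$$
-F_\sigma'(x)\ge36.9\,e^{-2\pi^2\sigma^2}-1.8\ge35-730\sigma^2.
$$
The population bound limits the total effect of smoothing on this barrier:
$$
730\sum_{r=s}^{t-1}h_r\sigma_r^2\le\frac{C\mu}{\sqrt d}(V_t-V_s)\le200Cc_0\,\ell\le\frac\ell{100},
$$
provided that $c_0$ is small enough. Combining this estimate with (14), (17) and (19) gives
$$
m_{t,i}\ge0.85+35\Big(\frac\ell{1000}-\frac1{200}\Big)-\frac\ell{100}-(\ell+4)\delta>0.6,
$$
a contradiction.

**Step 3: The variance budget is not exhausted.** We show that $t_1\le t_*$. Otherwise, $t_2=t_*$ and $V_{t_*}\ge V_{\max}-\Delta$. By (B2), (15) and (16), some coordinate $i$ is calm, active and accurate, and has $\mathcal A_i\le Cd^{3\gamma/2}$.

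Take one of its intervals $[j,j+1]$ on which $B_i$ changes by at least $3$. Let $s$ and $t$ be the first and last times up to $t_*$ at which $V$ lies in this interval. We claim that
$$
\sum_{r=s}^{t-1}h_r|F_{\sigma_r}'(m_{r,i})|\ge10^{-3}. \tag{20}
$$
If not, then (14) and (17) show that the coordinate moves by at least $2.9$, in steps smaller than $0.01$. It must therefore cross a band $\pm[k+1/8,k+1/2]$ for some integer $k\ge0$. In particular, it moves by at least $0.35$ during consecutive times spent inside that band.

The drift contributes less than $10^{-3}$ to this movement, so (17) forces $\ell\ge4$ for these times. On the band, the two terms of (12) have the same sign, so $|F_\sigma'|\ge1/4$ for every $\sigma$. By (18), the accumulated drift is then at least $1/800>10^{-3}$. This contradiction proves (20).

Summing (20) over the intervals supplied by activity gives $\mathcal A_i\ge10^{-6}d^{2\gamma}$. For large $d$, this contradicts the choice of $i$. Hence $t_2=t_1$.

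**Conclusion.** By Step 2, (B1) and (15), the center $m_{t_1}$ has at least $d^{0.95}/3$ coordinates of magnitude at least $0.6$. This holds for every $t_1\le T$.

Given such a center, an offspring moves outward in each of these coordinates independently with probability $1/2$. With overwhelming probability, every offspring drawn from such a center does so in at least a quarter of them. Since $f(x)\ge\|x\|^2$, all centers and offspring have value at least $0.03\,d^{0.95}\ge d^{0.9}$. The total failure probability is at most $d^{-1/4}$. $\square$

#### 4.2.1 Proof of Lemma 4

**The mean.** An offspring with value $y$ is selected with probability $\mathbb P\{\mathrm{Bin}(\lambda-1,\Phi(y))\le\mu-1\}$. Thus
$$
\mathbb E\bar\xi=\mathbb E[w(\Phi(Y))\xi],\qquad
w(x)=\frac\lambda\mu\,\mathbb P\{\mathrm{Bin}(\lambda-1,x)\le\mu-1\}.
$$
The function $w$ decreases from $\lambda/\mu\le b$ to zero, and $|w'|\le b\lambda$. Testing against unit vectors gives $\|\mathbb E\bar\xi\|\le C$.

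Let $k(y)=|w'(\Phi(y))|\,p(y)$. By Lemma 2(a), $\|p\|_\infty\le C/(\sigma^2\sqrt d)$. Moreover,
$$
\mathbb Ek(Y)\le b\|p\|_\infty,\qquad \|k\|_\infty\le b\lambda\|p\|_\infty,\qquad \mathbb Ek(Y)^2\le b^2\lambda\|p\|_\infty^2.
$$
Gaussian integration by parts in $z$ gives
$$
\mathbb E\bar\xi=-\sigma\,\mathbb E[k(Y)e^{2\tau n}\nabla f(X)]=-\frac h\sigma\nabla f_\sigma(m)+\frac\beta{\sqrt\mu},
$$
where we define
$$
h=\sigma^2\mathbb E[k(Y)e^{2\tau n}],\qquad
\beta=-\sqrt\mu\,\sigma\,\mathbb E\big[k(Y)e^{2\tau n}(\nabla f(X)-\nabla f_\sigma(m))\big].
$$
Splitting according to whether $\tau n\le1/2$ shows that $h\le C/\sqrt d$.

Fix a unit vector $\theta$, and condition on $n$, with $s=\sigma e^{\tau n}$. The variable $\langle\theta,\nabla f(X)-\nabla f_\sigma(m)\rangle$ has variance at most $L^2s^2$, and its mean has magnitude at most $L|s-\sigma|\sqrt d$. Since $\tau^2d\le1/2$,
$$
\mathbb E\big[e^{4\tau n}\langle\theta,\nabla f(X)-\nabla f_\sigma(m)\rangle^2\big]\le C\sigma^2.
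$$
Cauchy–Schwarz now gives $\|\beta\|/\sqrt\mu\le C\sqrt{\lambda/d}$. This proves the bound on $\beta$. Together with $\|\mathbb E\bar\xi\|\le C$, it also proves $h\|\nabla f_\sigma(m)\|\le C\sigma$.

**The Gaussian coupling.** Let $\Gamma$ be standard Gaussian measure on $\mathbb R^{1+d}$. Given the threshold $y$, the law $\Gamma_y$ of an elite pair $(n,z)$ satisfies $\Gamma_y\le\Gamma/q$. Put $\alpha=d^{-10}$ and $r=2\sqrt{2\log(1/(q\alpha))}$. For every closed set $S$, its closed $r$-neighborhood $S^r$ satisfies
$$
\Gamma_y(S)\le\Gamma(S^r)+\alpha. \tag{21}
$$
Indeed, if $\Gamma(S)\le q\alpha$, then $\Gamma_y(S)\le\alpha$. Otherwise, Gaussian isoperimetry [13] gives $\Gamma(S^r)\ge1-\alpha$.

Strassen's theorem [21] states that (21) implies the existence of a coupling whose two components are farther than $r$ apart with probability at most $\alpha$. The optimal transport cost from $\Gamma_y$ to $\Gamma$ for the fourth power of the distance is therefore at most
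$$
r^4+C\sqrt\alpha\,\big(\mathbb E_y\|(n,z)\|^8+d^4\big)^{1/2}.
$$
After averaging over $y$, an elite pair has density at most $b$ relative to $\Gamma$. Also, $\mathbb E[1/q]\le b$. The expected transport cost is thus at most $C\log^2d$.

Choose optimal couplings measurably [25, Corollary 5.22], and apply them independently to the elite samples. Let $g_j\in\mathbb R^d$ be the Gaussian partner of $z_j$, and put $e_j=\xi_j-g_j$. The density bound also gives $\mathbb E\|(e^{\tau n_j}-1)z_j\|^4\le C\tau^4d^2\le C$. Hence
$$
\mathbb E\|e_j\|^4\le C\log^2d.
$$
Set $g=\sqrt\mu\,\bar g$ and $\zeta=\sqrt\mu(\bar e-\mathbb E\bar e)$. Then $g\sim N(0,I_d)$, $\mathbb E\zeta=0$, and (11) holds.

**The fourth moment.** Let $\rho(x)=\mathbb E[\xi\mid\Phi(Y)<x]$, so that $\mathbb E_ye_j=\rho(q)$. Conditional independence gives
$$
\mathbb E\|\bar e-\rho(q)\|^4\le C\mu^{-2}\log^2d.
$$
Testing against unit vectors and applying Hölder's inequality yields
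$$
\|q\rho(q)-\bar q\rho(\bar q)\|\le C|q-\bar q|^{1/2},\qquad \|\rho(q)\|\le Cq^{-1/16}.
$$
Since $\bar q\ge1/b$, we obtain
$$
\|\rho(q)-\rho(\bar q)\|\le C|q-\bar q|^{1/2}+Cq^{-1/16}|q-\bar q|.
$$
The moment bounds for the Beta law show that the right side has fourth moment at most $C/\lambda$. Therefore,
$$
\mathbb E\|\zeta\|^4\le16\mu^2\,\mathbb E\|\bar e-\rho(\bar q)\|^4\le C(\log^2d+\lambda)\le d^{0.51}.\qquad\square
$$

## 5 Discussion

We have shown that $\sqrt d\log d$ is the order of the smallest population with which the $(\mu/\mu,\lambda)$ evolution strategy optimizes the Rastrigin function in nearly linear time. Above this threshold, two classical step-size rules reduce the smoothing slowly enough for the center to follow the global minimum. Below it, enough smoothing to release trapped coordinates also creates enough sampling noise to displace others.

Several questions remain. Our lower bound covers cumulative step-size adaptation, but the upper bound would require an additional analysis of its evolution path. Full covariance adaptation introduces dependence between coordinates, so Lemma 2 does not apply to it directly. It would also be useful to determine the true running-time exponent below the threshold. We expect very slow annealing to succeed there in a large polynomial time, and the standard adaptive rules to converge to a suboptimal local minimum, but we have proved neither statement.

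## Appendix A: Proof of Lemma 1

Put $B_k=A_k\omega_k^2e^{-\omega_k^2\sigma^2/2}$ and $\Lambda(\sigma)=2+\sum_kB_k$. Direct calculation gives
$$
F_\sigma''(x)=2+\sum_kB_k\cos\omega_kx,\qquad
\frac{F_\sigma'(x)}x=2+\sum_kB_k\frac{\sin\omega_kx}{\omega_kx}.
$$
Let $|x|\le\kappa\sigma$. For indices with $\omega_k\kappa\sigma\le\pi/2$, the cosine is nonnegative and the ratio is at least $2/\pi>1/2$. By the choice of $\kappa$, the remaining coefficients $B_k$ sum to at most $1/3$. Therefore,
$$
\frac53\le F_\sigma''(x)\le\Lambda(\sigma),\qquad
\frac{F_\sigma'(x)}x-\frac{\Lambda(\sigma)}2\ge1-\frac32\cdot\frac13=\frac12.
$$
This proves the funnel condition.

The critical points lie in a bounded interval. If they are nondegenerate, they form a finite set $Z$. The ratio $|F'(x)|/\operatorname{dist}(x,Z)$ then extends to a positive continuous function that tends to $2$ at infinity. It is thus bounded away from zero, which proves regularity.

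For (1), the value $\kappa=0.4$ is admissible because $40\pi^2e^{-\pi^2/1.28}<1/3$. A degenerate critical point would satisfy
$$
\cos2\pi x=-\frac1{20\pi^2}\qquad\text{and}\qquad |x|=10\pi\sqrt{1-(20\pi^2)^{-2}}\in(31.41,31.42).
$$
But $\cos2\pi x<-0.8$ on this range, so no such point exists. $\square$

## Appendix B: Proof of Lemma 2

**Part (a).** Let $G(z)=F_i(m_i+sz)/s^2$ and $Z'=(Z_i-m_i)/s$. Regularity gives $|G'(z)|\ge\operatorname{dist}(z,Z')/L$. Let $\varphi$ be the standard normal density. On each of the at most $L+1$ intervals of monotonicity of $G$, the image of $\varphi$ has a density $\tilde p$ satisfying
$$
\int\tilde p^{3/2}\le\int\varphi^{3/2}|G'|^{-1/2}\le\sqrt L\sum_{x\in Z'}\int\varphi(z)^{3/2}|z-x|^{-1/2}dz\le C.
$$
Thus each summand of $S_J$ has a density bounded in $L^{3/2}$. By Young's convolution inequality, a sum of three summands has density at most a constant $M_0$.

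For a real random variable $X$, let $M(X)$ be the essential supremum of its density. Bobkov and Chistyakov [4] prove that independent variables satisfy
$$
M\Big(\sum_jX_j\Big)^{-2}\ge e^{-1}\sum_jM(X_j)^{-2}.
$$
Grouping the summands into triples proves (a), since convolution with leftover terms cannot increase the supremum. The density is continuous because it is a convolution of two square-integrable densities.

**Part (b).** If $\|m\|_\infty\le2s$, every fixed moment of each summand is bounded. Let $\psi$ be the characteristic function of a triple, and let $R$ be the difference of two independent copies of that triple. Then $R$ has density at most $M_0$, and $\mathbb P(|R|>C)\le1/4$.

For $t\ne0$ and small $\alpha>0$, the set
$$
\{x:\ |x|\le C,\ \operatorname{dist}(tx,2\pi\mathbb Z)\le\alpha\min(|t|,1)\}
$$
has length $O(\alpha)$, uniformly in $t$. Choose a constant $\alpha$ for which $R$ lies in this set with probability at most $1/4$. It follows that
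$$
|\psi(t)|^2=\mathbb E\cos tR\le1-c\min(t^2,1).
$$
Plancherel's identity also gives $\int|\psi|^2\le2\pi M_0$. Apply Fourier inversion, retaining two triples $\psi_1,\psi_2$ for integrability on $|t|>1$:
$$
|p_J(y)-p_J(y')|\le C|y-y'|\int_{-1}^1|t|e^{-cdt^2}dt+Ce^{-cd}\int|\psi_1\psi_2|.
$$
This proves (b).

**Part (c).** The variance of $S_J$ is at most $Cd$ by the moment bounds, and at least $cd$ by part (a). The Berry–Esseen theorem [18] therefore approximates its distribution function by the matching Gaussian one within $C/\sqrt d$. For $|y-\mathbb ES_J|\le K\sqrt d$, this gives
$$
\mathbb P(y\le S_J\le y+d^{1/4})\ge c_Kd^{-1/4}-Cd^{-1/2}.
$$
By (b), the density varies by $O(d^{-3/4})$ on this interval. Hence $p_J(y)\ge c_Kd^{-1/2}-O(d^{-3/4})$, which proves (c) after reducing $c_K$. $\square$

## References

[1] Y. Akimoto, A. Auger, T. Glasmachers and D. Morinaga. Global linear convergence of evolution strategies on more than smooth strongly convex functions. *SIAM Journal on Optimization*, 2022.

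[3] H.-G. Beyer and H.-P. Schwefel. Evolution strategies: A comprehensive introduction. *Natural Computing*, 2002.

[4] S. G. Bobkov and G. P. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. *Journal of Mathematical Sciences*, 2014.

[5] D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 1988.

[6] H. A. David and H. N. Nagaraja. *Order Statistics*, third edition. Wiley, 2003.

[7] M. Fornasier, H. Huang, J. Klemenc and G. Malaspina. From consensus-based optimization to evolution strategies: Proof of global convergence. arXiv:2602.11677, 2026.

[8] A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

[9] T. Glasmachers. Global convergence of the (1+1) evolution strategy to a critical point. *Evolutionary Computation*, 2020.

[10] N. Hansen and S. Kern. Evaluating the CMA evolution strategy on multimodal test functions. *PPSN*, 2004.

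[11] E. Hazan, K. Y. Levy and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. *ICML*, 2016.

[12] R. Kimura and Y. Akimoto. Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523, 2026.

[13] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[15] D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. L. Bartlett and M. J. Wainwright. Derivative-free methods for policy optimization: Guarantees for linear quadratic systems. arXiv:1812.08305, 2018.

[17] A. Omeradzic and H.-G. Beyer. Progress analysis of a multi-recombinative evolution strategy on the highly multimodal Rastrigin function. *Theoretical Computer Science*, 2023.

[18] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[19] R. Y. Rubinstein and D. P. Kroese. *The Cross-Entropy Method*. Springer, 2004.

[20] L. Schönenberger and H.-G. Beyer. On a population sizing model for evolution strategies optimizing the highly multimodal Rastrigin function. *GECCO*, 2023.

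[21] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.

[22] D. Sudholt and C. Witt. On the choice of the update strength in estimation-of-distribution algorithms and ant colony optimization. *Algorithmica*, 2019.

[23] O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. *PPSN*, 2006.

[24] Z. Yi, C. Pan, G. Shi and G. Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520, 2026.

[25] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
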